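\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,natbib,hyperref}
\usepackage{geometry}
\allowdisplaybreaks

\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Exponential censoring and the skewness ordering of Tweedie distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The observations that survive exponential censoring follow an exponentially tempered law. We ask whether tempering changes the shape of a law monotonically. For the Tweedie family with index $\gamma$ the answer is a sharp dichotomy. If $-1\le\gamma\le1/2$, that is, if the variance power lies in $[3/2,3]$, the family is totally ordered by van Zwet's convex transform order. For every other $\gamma<1$, no two members with finite mean and different shapes are comparable. For the weaker star order, we prove that tempering is monotone on all generalized gamma convolutions. This follows from a comparison of weighted sums of gamma variables with arbitrary shape parameters. As an application, the censored estimator of the stable index yields confidence sets that are valid for every sample size, including a bound for $\gamma$ under unknown tempering.
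\end{abstract}

\section{Introduction}\label{SecIntro}

Positive stable and Tweedie laws have elementary Laplace transforms and, with few exceptions, intractable densities. \cite{BDMPP} fit them by exponential censoring. They choose the censoring rate $A$ at which the empirical Laplace transform equals $1/e$, and they match the censored moments at that rate. Their estimator of the stable index is
\begin{gather}\label{est}
\widehat\gamma=\frac{e}{n}\sum_{i=1}^nAX_ie^{-AX_i},\qquad\text{where}\qquad\frac1n\sum_{i=1}^ne^{-AX_i}=e^{-1},
\end{gather}
and their theory for it is asymptotic.

Exponential tempering enters that work twice. It gives the law of the uncensored observations, and it turns the stable model into the Tweedie model. This suggests a finite-sample question: does tempering the parent law always move $\widehat\gamma$ in the same direction? Tempering makes a variable stochastically smaller, but $\widehat\gamma$ is scale invariant, so the question concerns shape. The relevant comparisons are the star order and the stronger convex transform order of \cite{VZ}, which is the standard definition of one law being more skewed than another.

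These orders are defined through quantile functions, and they have mostly been established for explicit densities. The gamma family is treated by \cite{VZ} and the beta family by \cite{AOW}. For weighted sums of gamma variables, star comparisons are available for two summands \citep{KX}. For more summands with a common shape parameter of at least one, they can be obtained from the single-crossing results of \cite{YU}. That paper also shows that the unique crossing conjecture of \cite{DP} is false for smaller shapes. Tempered stable laws are built from gamma variables of infinitesimal shape, so they fall on the wrong side of this restriction. \cite{SIM} compares powers of untempered stable variables in the usual stochastic and convex orders. We know of no earlier result on the convex transform order within a Tweedie family other than the gamma family.

In this paper we determine exactly how far van Zwet's theorem on the gamma family extends to Tweedie laws. It holds from the Poisson sum of exponentials ($\gamma=-1$) to the inverse Gaussian ($\gamma=1/2$), and outside this range it fails for every pair of distinct shapes with finite mean (Proposition \ref{ProMain}). We also remove the restriction on shape parameters from the star comparison of gamma sums (Proposition \ref{ProWeights}). Together these results answer the question on $\widehat\gamma$ for all $\gamma\in[-1,1[$.

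Section \ref{SecPreli} fixes the notation and recalls the results we use. Section \ref{SecGen} treats tempering in general. Sections \ref{SecStar} and \ref{SecTW} deal with the two orders for the Tweedie law. Section \ref{SecInf} gives the statistical consequences, and Section \ref{SecDisc} lists what remains open.

\section{Preliminaries}\label{SecPreli}

Let $X$ be a non-negative random variable (r.v.) with Laplace transform $L_X$. For $\theta\ge0$, the tempered r.v.\ $X^{(\theta)}$ has Laplace transform $L_X(\theta+s)/L_X(\theta)$. If $W$ is standard exponential and independent of $X$, this is the law of $X$ given the event $\{\theta X<W\}$ that $X$ is not censored.

Let $X_1,X_2$ have distribution functions $F_1,F_2$ and left-continuous quantile functions $Q_1,Q_2$. A map $T:[0,\infty[\,\to[0,\infty[$ is \emph{star-shaped} if $T(0)=0$ and $T(x)/x$ is non-decreasing. We write $X_1\le_*X_2$ if $Q_2=T\circ Q_1$ for a star-shaped $T$. We write $X_1\le_cX_2$ if $T$ can also be taken convex. For continuous laws with support $[0,\infty[$ these are the usual star and convex transform orders \citep[Section 4.B]{SS}, and the present form also allows an atom at zero. Both orders ignore scale. For continuous laws with unbounded support, $X_1\le_*X_2$ means that $Q_2/Q_1$ is non-decreasing, so within this class the star order is preserved by weak limits.

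A \emph{generalized gamma convolution} (GGC) is a weak limit of finite sums of independent gamma r.v.s. A density is \emph{hyperbolically completely monotone} (HCM) if it is a pointwise limit of functions
\begin{gather}\label{hcm}
Cx^{\beta-1}\prod_{i=1}^N(1+y_ix)^{-c_i}
\end{gather}
with positive parameters. We use the following facts from \citet[Chapters 3 and 5]{BON}. A non-degenerate GGC is continuous and has unbounded support. An HCM density is positive and analytic on $]0,\infty[$, and its law is a GGC.

\begin{example}\label{ExaGGC}
If $g$ is the Laplace transform of a GGC and $\gamma\in\,]0,1]$, then so is $g(s^\gamma)$ \citep[Section 3.3]{BON}. This covers the positive stable, positive Linnik and generalized Jacobi laws discussed by \cite{BDMPP}. For the last of these, start from $1/\cosh\sqrt s$ or $\sqrt s/\sinh\sqrt s$, which correspond to infinite sums of exponential r.v.s. By the theorem of \cite{BS}, the positive stable density is HCM if and only if $\gamma\le1/2$.
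\end{example}

\begin{example}\label{ExaTW}
The Tweedie law ${\rm TW}(\gamma,\lambda,\theta)$ has Laplace transform
\begin{gather*}
\exp\big[{\rm sgn}(\gamma)\lambda\{\theta^\gamma-(\theta+s)^\gamma\}\big].
\end{gather*}
Here $\lambda>0$, and either $\gamma\in\,]0,1[$ and $\theta\ge0$, or $\gamma<0$ and $\theta>0$. Tempering increases $\theta$ and leaves $\gamma$ and $\lambda$ unchanged. Multiplication by $c>0$ changes $(\lambda,\theta)$ into $(\lambda c^\gamma,\theta/c)$. Hence the law is determined up to scale by $\gamma$ and
\begin{gather*}
\delta=\lambda\theta^\gamma.
\end{gather*}
We write $X_{\gamma,\delta}$ for any r.v.\ with these two parameters. The case $\delta=0$ is the stable law. For $\gamma<0$, $X_{\gamma,\delta}$ is the sum of a Poisson$(\delta)$ number of gamma r.v.s of shape $-\gamma$. The variance function has power $(2-\gamma)/(1-\gamma)$, and the gamma family is the limiting case $\gamma=0$ \citep{JOR}.
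\end{example}

\section{Tempering and shape orders}\label{SecGen}

Let $G_1,\ldots,G_N$ be independent gamma r.v.s with unit scale and arbitrary shapes $a_1,\ldots,a_N>0$. We first show that, as a weighted sum grows, its most heavily weighted terms take a growing share of it on average.

\begin{proposition}\label{ProShare}
Let $0<t_1\le\cdots\le t_N$ and $S_j=\sum_{i\le j}G_i/t_i$. For each $j$, the function $x\mapsto E(S_j\mid S_N=x)/x$ is non-decreasing on $]0,\infty[$.
\end{proposition}

\begin{proof}
Assume $j<N$. For $\rho\ge0$, let $h_\rho$ be the function on $]0,\infty[$ with Laplace transform
\begin{gather*}
s^{-\rho}\prod_{i>j}(s+t_i-t_j)^{-a_i},
\end{gather*}
extended by zero to $]-\infty,0]$. For $\rho>0$ put
\begin{gather*}
r_\rho(x)=\frac{\rho\,h_{\rho+1}(x)}{x\,h_\rho(x)}=\frac{\int_0^xz^\rho h_0(x-z)\,dz}{x\int_0^xz^{\rho-1}h_0(x-z)\,dz}.
\end{gather*}
The Cauchy--Schwarz inequality gives $r_{\rho+1}\ge r_\rho$.

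We claim that $r_\rho$ is non-decreasing in $x$. Let $H=h_{\rho+1}$, so that $H'=h_\rho$, and let $K(u)=\rho+\sum_{i>j}a_ie^{-(t_i-t_j)u}$. Differentiating the Laplace transform gives $xh_\rho=K*h_\rho$, the usual integral equation for infinitely divisible densities. Since $K$ is non-increasing, Fubini's theorem turns it into
\begin{gather}\label{eta}
\eta(x):=\frac{xH'(x)}{H(x)}=K(\infty)+\int_0^\infty\Big\{1-\frac{H(x-u)}{H(x)}\Big\}|K'(u)|\,du.
\end{gather}
The function $H$ is a positive power of $x$ times an entire function that is positive at zero. Thus $(\log H)''<0$ near zero. Suppose that $(\log H)''$ has a first zero $x_0$. On $]0,x_0]$, log-concavity makes $H(x-u)/H(x)$ non-decreasing in $x$, so $\eta'(x_0)\le0$ by \eqref{eta}. Then
\begin{gather*}
(\log H)''(x_0)=\frac{\eta'(x_0)}{x_0}-\frac{\eta(x_0)}{x_0^2}<0,
\end{gather*}
a contradiction. Hence $H$ is log-concave on $]0,\infty[$. By \eqref{eta}, $\eta$ is non-increasing, and the claim follows from $r_\rho=\rho/\eta$.

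Next we expand the density $f_j$ of $S_j$ as in \cite{MOS}. The function $e^{t_jz}f_j(z)$ is proportional to the convolution of the functions $z^{a_i-1}e^{(t_j-t_i)z}$, $i\le j$. Since $t_j\ge t_i$,
\begin{gather*}
e^{t_jz}f_j(z)=\sum_{m\ge0}c_m\frac{z^{b+m-1}}{\Gamma(b+m)},\qquad c_m\ge0,\quad b=a_1+\cdots+a_j.
\end{gather*}
The density of $S_N-S_j$ is proportional to $e^{-t_jy}h_0(y)$. Therefore
\begin{gather*}
\frac{E(S_j\mid S_N=x)}{x}=\sum_{m\ge0}\pi_m(x)\,r_{b+m}(x),\qquad\pi_m(x)=\frac{c_mh_{b+m}(x)}{\sum_lc_lh_{b+l}(x)}.
\end{gather*}
Each ratio $h_{\rho+1}(x)/h_\rho(x)=xr_\rho(x)/\rho$ increases with $x$. So the probability vector $\pi(x)$ increases with $x$ in the likelihood ratio order, and hence stochastically. Since $r_{b+m}(x)$ is non-decreasing in both $m$ and $x$, the result follows.
\end{proof}

We now differentiate along a path of weights, a device taken from \cite{DP} and \cite{YU}.

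\begin{proposition}\label{ProWeights}
Let $u_1\ge\cdots\ge u_N>0$ and $v_1\ge\cdots\ge v_N>0$. Then
\begin{gather*}
\sum_{i=1}^Nu_iG_i\ \le_*\ \sum_{i=1}^Nv_iG_i
\end{gather*}
holds for all shapes $a_1,\ldots,a_N>0$ if and only if $v_i/u_i$ is non-increasing in $i$.
\end{proposition}

\begin{proof}
Suppose that $d_i=\log(v_i/u_i)$ is non-increasing. For $\varepsilon\in[0,1]$, the weights $w_i=u_ie^{\varepsilon d_i}$ are non-increasing in $i$. Let $S_j=\sum_{i\le j}w_iG_i$, and let $F_\varepsilon,f_\varepsilon,Q_\varepsilon$ be the distribution function, density and quantile function of $S_N$. These are smooth in $\varepsilon$ and in their argument. Comparing Laplace transforms gives
\begin{gather*}
\partial_\varepsilon F_\varepsilon(x)=-f_\varepsilon(x)\,E\Big(\sum_id_iw_iG_i\,\Big|\,S_N=x\Big).
\end{gather*}
Summation by parts then yields $\partial_\varepsilon\log Q_\varepsilon(p)=R_\varepsilon(Q_\varepsilon(p))$, where
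\begin{gather*}
R_\varepsilon(x)=d_N+\sum_{j<N}(d_j-d_{j+1})\frac{E(S_j\mid S_N=x)}{x}.
\end{gather*}
By Proposition \ref{ProShare}, $R_\varepsilon$ is non-decreasing. Integrating over $\varepsilon$ shows that $Q_1(p)/Q_0(p)$ is non-decreasing in $p$.

Conversely, the star order implies the order of the coefficients of variation \citep[Section 4.B]{SS}. Fix $i<j$, take $a_i=a_j=1$, and let the other shapes tend to zero. We obtain
\begin{gather*}
\frac{u_i^2+u_j^2}{(u_i+u_j)^2}\le\frac{v_i^2+v_j^2}{(v_i+v_j)^2},
\end{gather*}
which is equivalent to $u_i/u_j\le v_i/v_j$.
\end{proof}

\begin{proposition}\label{ProGGC}
If the law of $X$ is a non-degenerate GGC and $0\le\theta_1<\theta_2$, then $X^{(\theta_2)}\le_*X^{(\theta_1)}$.
\end{proposition}

\begin{proof}
If $X=\sum_iG_i/t_i$ with $t_1\le\cdots\le t_N$, then $X^{(\theta)}$ is distributed as $\sum_iG_i/(t_i+\theta)$. The ratio $(t_i+\theta_2)/(t_i+\theta_1)$ is non-increasing in $i$, so Proposition \ref{ProWeights} applies. The general case follows because tempering commutes with weak limits.
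\end{proof}

\begin{remark}
Proposition \ref{ProGGC} applies to all the laws of Example \ref{ExaGGC}. For each of them, raising the censoring rate can only decrease the ratio of a higher to a lower quantile of the uncensored observations.
\end{remark}

For the convex transform order we need a differential criterion. Let $X$ have a smooth positive density on $]0,\infty[$, and possibly an atom at zero. For $\theta>0$, denote by $F_\theta,f_\theta,Q_\theta$ and $\mu=\mu_\theta$ the distribution function, density, quantile function and mean of $X^{(\theta)}$. The Stein kernel of $X^{(\theta)}$ is the positive function
\begin{gather}\label{tau}
\tau_\theta(x)=\frac1{f_\theta(x)}\int_{[0,x]}(\mu-y)\,dF_\theta(y)=\frac1{f_\theta(x)}\int_x^\infty(y-\mu)f_\theta(y)\,dy,\qquad x>0.
\end{gather}
Direct differentiation gives $\partial_\theta F_\theta=\tau_\theta f_\theta$. Hence, for $y>0$ and $\theta\le\theta_2$, the point $x_\theta(y)=Q_\theta(F_{\theta_2}(y))$ is at least $y$ and solves $\partial_\theta x_\theta=-\tau_\theta(x_\theta)$. Differentiating this equation in $y$ gives
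\begin{gather}\label{flow}
\log\,(Q_{\theta_1}\circ F_{\theta_2})'(y)=\int_{\theta_1}^{\theta_2}\tau_\theta'(x_\theta(y))\,d\theta,\qquad0<\theta_1<\theta_2.
\end{gather}
Thus $Q_{\theta_1}\circ F_{\theta_2}$ is convex if all the $\tau_\theta$ are convex, and concave if they are all concave.

\begin{proposition}\label{ProHCM}
If $X$ has an HCM density $f$, then $\tau_\theta$ is convex for each $\theta>0$, and $X^{(\theta_2)}\le_cX^{(\theta_1)}$ for $0\le\theta_1<\theta_2$.
\end{proposition}

\begin{proof}
Put $\ell(x)=xf'(x)/f(x)$. We first show that, for each $x_0>0$, the third divided differences of $(x-x_0)\ell(x)$ are non-negative. For a function \eqref{hcm}, $\ell$ is a constant plus $\sum_ic_i/(1+y_ix)$, and
\begin{gather*}
\frac{d^3}{dx^3}\,\frac{x-x_0}{1+yx}=\frac{6y^2(1+yx_0)}{(1+yx)^4}>0.
\end{gather*}
The logarithms of the functions \eqref{hcm} are concave in $\log x$. So their pointwise convergence to $\log f$ implies convergence of the derivatives, and the assertion passes to the limit.

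Fix $\theta>0$, and suppose that $\tau=\tau_\theta$ is not convex. Then there are $y_1<y_2<y_3$ such that $\tau(y_2)$ lies strictly above the chord over $[y_1,y_3]$. Since $-\partial_\theta\log Q_\theta=\tau(Q_\theta)/Q_\theta$, Proposition \ref{ProGGC} shows that $\tau(x)/x$ is non-decreasing. This ratio is analytic and non-constant, so it is strictly increasing. The chord therefore has a positive slope and a negative intercept. Raising it slightly, we find $b>0$ and $x_0\in\,]0,y_1[$ such that
\begin{gather*}
g(x)=\{\tau(x)-b(x-x_0)\}f_\theta(x)
\end{gather*}
has signs $+,-,+,-$ at $x_0,y_1,y_2,y_3$. Also $\limsup_{x\to\infty}g(x)\ge0$, because $xf_\theta(x)$ is integrable. Hence $g'$ takes the signs $-,+,-,+$ at four increasing points, and the third divided difference of $xg'/f_\theta$ at these points is positive.

On the other hand, $(\tau f_\theta)'=(\mu-x)f_\theta$ gives
\begin{gather*}
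\frac{xg'(x)}{f_\theta(x)}=x\{\mu-x-b+b\theta(x-x_0)\}-b(x-x_0)\ell(x).
\end{gather*}
The first term is a polynomial of degree at most two. So all third divided differences of the right-hand side are non-positive, a contradiction. The ordering now follows from \eqref{flow}, and the case $\theta_1=0$ by a pointwise limit.
\end{proof}

\section{Star order for the tempered stable distribution}\label{SecStar}

In this section $\gamma\in\,]0,1[$. We need two consequences of the classical expansions of stable laws \citep[Sections 2.4 and 2.5]{ZOL}. As $x\to0$, the distribution function $F$ of $X_{\gamma,\delta}$ satisfies $-\log F(x)\sim Cx^{-\gamma/(1-\gamma)}$ for some $C>0$. Hence
\begin{gather}\label{left}
Q(p)\sim C'\{\log(1/p)\}^{1-1/\gamma},\qquad p\to0.
\end{gather}
If $\delta>0$ and the scale is fixed by $\theta=1$, the density is
\begin{gather*}
\frac{e^{\delta-x}}{\pi}\sum_{m\ge1}(-1)^{m-1}\frac{\Gamma(1+m\gamma)}{m!}\sin(m\pi\gamma)\,\delta^mx^{-1-m\gamma}.
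\end{gather*}
Integrating, we find that as $x\to\infty$
\begin{gather}\label{right}
\log\{1-F(x)\}=-x-(1+\gamma)\log x+\delta+\log\delta+C_\gamma+\kappa_\gamma\delta x^{-\gamma}+o(x^{-\gamma}),
\end{gather}
where $C_\gamma$ depends only on $\gamma$ and $\kappa_\gamma=-\cos(\pi\gamma)\Gamma(1+2\gamma)/\Gamma(1+\gamma)$.

\begin{proposition}\label{ProStar}
Let $\gamma_1,\gamma_2\in\,]0,1[$ and $\delta_1,\delta_2\ge0$. Then $X_{\gamma_1,\delta_1}\le_*X_{\gamma_2,\delta_2}$ if and only if
\begin{gather*}
(\gamma_1=\gamma_2\ \text{ and }\ \delta_1\ge\delta_2)\qquad\text{or}\qquad(\gamma_1\ge\gamma_2\ \text{ and }\ \delta_2=0).
\end{gather*}
\end{proposition}

\begin{proof}
The first condition is sufficient by Proposition \ref{ProGGC}. For the second, note that $\int_0^\infty\log(1+sy^{-1/\gamma})\,dy$ is a finite multiple of $s^\gamma$. Taking Riemann sums, we see that
\begin{gather*}
\sum_{i=1}^{N^2}(i/N)^{-1/\gamma}G_i,\qquad\text{with all }a_i=1/N,
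\end{gather*}
converges in law to $X_{\gamma,0}$. If $\gamma_1\ge\gamma_2$, then $(i/N)^{1/\gamma_1-1/\gamma_2}$ is non-increasing in $i$. Propositions \ref{ProGGC} and \ref{ProWeights} thus give $X_{\gamma_1,\delta_1}\le_*X_{\gamma_1,0}\le_*X_{\gamma_2,0}$.

Conversely, suppose that $Q_2/Q_1$ is non-decreasing. It is then bounded near zero, so \eqref{left} gives $\gamma_1\ge\gamma_2$. It remains to consider $\delta_2>0$. Near $p=1$, $Q_1$ is at most a multiple of $Q_2$, so the first law has finite mean and $\delta_1>0$. Take $\theta=1$ for both laws. By \eqref{right},
\begin{gather*}
Q_i(1-e^{-y})=y-(1+\gamma_i)\log y+O(1),\qquad y\to\infty.
\end{gather*}
Hence $Q_2/Q_1$ increases to one, and $Q_2\le Q_1$. The last display now forces $\gamma_2\ge\gamma_1$, so $\gamma_1=\gamma_2$. Comparing the means $\gamma_i\delta_i$ gives $\delta_1\ge\delta_2$.
\end{proof}

\section{Convex transform order for the Tweedie distribution}\label{SecTW}

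For $\gamma<0$ the Tweedie law has an atom and is not a GGC, so Propositions \ref{ProGGC} and \ref{ProHCM} do not apply. We use instead the following theorem of Laguerre \citep[Chapter VIII]{LEV}. Let
\begin{gather*}
\varphi(z)=cz^me^{bz}\prod_i(1+z/z_i)e^{-z/z_i},
\end{gather*}
with $c>0$, $b$ real, $m$ a non-negative integer, $z_i>0$ and $\sum_iz_i^{-2}<\infty$. Then all zeros of $\sum_{n\ge0}\varphi(n)y^n/n!$ are real and non-positive.

\begin{proposition}\label{ProCP}
If $-1\le\gamma<0$, the Stein kernel \eqref{tau} of ${\rm TW}(\gamma,\lambda,\theta)$ is concave.
\end{proposition}

\begin{proof}
Put $k=-\gamma$ and rescale so that $\lambda=1$. The law is proportional to $e^{-\theta x}$ times the measure with a unit atom at zero and density
\begin{gather*}
f(x)=\sum_{n\ge1}\frac{x^{nk-1}}{n!\,\Gamma(nk)}.
\end{gather*}
Its mean is $\mu=k\theta^{-k-1}$, and the two forms of \eqref{tau} read
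\begin{align}
\tau(z)&=\frac{e^{\theta z}}{f(z)}\Big\{\mu+\int_0^z(\mu-y)e^{-\theta y}f(y)\,dy\Big\}\label{tau1}\\
&=\int_0^\infty(z+u-\mu)\,e^{-\theta u}\,\frac{f(z+u)}{f(z)}\,du.\label{tau2}
\end{align}
By \eqref{tau1}, $\tau(x)$ is continuous in $k$, so we may assume $k<1$. We shall show that $\tau$ has non-negative imaginary part in the upper half-plane. Powers are principal, and values on the negative axis are limits from above.

\smallskip
\emph{Step 1: product formulas.} Let $M_0(z)=1+\int_0^zf(y)\,dy$, and let $M_j(z)=\int_0^zy^jf(y)\,dy$ for integers $j\ge1$. Then, for all $j\ge0$,
\begin{gather*}
M_j(z)=z^j\sum_{n\ge0}\varphi_j(n)\frac{z^{nk}}{n!},\qquad\varphi_j(w)=\frac1{(kw+j)\Gamma(kw)}.
\end{gather*}
The factor $kw+j$ cancels a zero of $1/\Gamma(kw)$. So Laguerre's theorem applies to every $\varphi_j$, as well as to $1/\Gamma(kw)$. The resulting entire functions of $y=z^k$ have order $1/(1+k)<1$. Hadamard's factorization theorem gives
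\begin{gather*}
f(z)=\frac{z^{k-1}}{\Gamma(k)}P(z),\qquad P(z)=\prod_{i\ge1}\Big(1+\frac{z^k}{t_i}\Big),\qquad M_j(z)=C_jz^{e_j}\prod_{i\ge1}\Big(1+\frac{z^k}{t_{ij}}\Big).
\end{gather*}
Here $C_j>0$ and $e_j\ge0$, and the numbers $t_i$ and $t_{ij}$ are positive with reciprocals summable in $i$. For ${\rm Im}\,z\ge0$, every factor in these infinite products has modulus at least $\sin(\pi k)>0$. Thus \eqref{tau1} extends $\tau$ analytically to $\mathbb C\,\setminus\,]-\infty,0]$, where \eqref{tau2} remains valid. It also extends $\tau$ continuously to the closed upper half-plane, with $\tau(0)=0$.

\smallskip
\emph{Step 2: the negative axis.} For $z<0$ we have ${\rm Im}\,z^{1-k}>0$. Hence
\begin{gather*}
\frac{M_j'(z)}{M_j(z)}=\frac{e_j}{z}+\sum_{i\ge1}\frac{k}{z+t_{ij}z^{1-k}}
\end{gather*}
has negative imaginary part, and ${\rm Im}\{M_j(z)/M_j'(z)\}>0$. Now $(\mu-y)e^{-\theta y}=\sum_{j\ge0}b_j(-y)^j$, with $b_0=\mu$ and all $b_j>0$. Since $M_j'(z)=z^jf(z)$, termwise integration in \eqref{tau1} gives
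\begin{gather*}
\tau(z)=e^{\theta z}\sum_{j\ge0}b_j(-z)^j\frac{M_j(z)}{M_j'(z)}.
\end{gather*}
Therefore ${\rm Im}\,\tau(z)>0$ for $z<0$.

\smallskip
\emph{Step 3: growth.} In the upper half-plane, Step 1 gives $|P'(z)/P(z)|\le C|z|^{k-1}$. Also $\int_0^u|z+v|^{k-1}dv\le2u^k/k$. So $P(z+u)/P(z)$ is bounded in modulus by $\exp(2Cu^k/k)$, and for fixed $u$ it tends to one as $|z|\to\infty$. By \eqref{tau2},
\begin{gather*}
\frac{\tau(z)}z=\int_0^\infty\Big(1+\frac{u-\mu}z\Big)\frac{(z+u)^{k-1}}{z^{k-1}}\,\frac{P(z+u)}{P(z)}\,e^{-\theta u}\,du.
\end{gather*}
The integral over $u\le|z|/2$ tends to $1/\theta$ by dominated convergence. For $|z|\ge1$, the remainder is at most a constant times
\begin{gather*}
|z|^{1-k}e^{-\theta|z|/8}\int_0^\infty|z+u|^{k-1}e^{-\theta u/4}\,du,
\end{gather*}
and the last integral is bounded in $z$. Thus $\tau(z)-z/\theta=o(|z|)$ uniformly in the upper half-plane.

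\smallskip
\emph{Step 4: conclusion.} The function ${\rm Im}\{\tau(z)-z/\theta\}$ is harmonic in the upper half-plane and continuous up to the boundary. It is non-negative on $\mathbb R$ and is $o(|z|)$ at infinity. By the Phragm\'en--Lindel\"of principle it is non-negative, and so is ${\rm Im}\,\tau$. A non-negative function on $]0,\infty[$ with a finite limit at zero, whose analytic continuation to the slit plane has this property, is a complete Bernstein function \citep[Theorem 6.2]{SSV}. In particular, $\tau$ is concave.
\end{proof}

We can now prove the main result.

\begin{proposition}\label{ProMain}
Let $\gamma<1$, $\gamma\ne0$, and let $\delta_1,\delta_2>0$ be distinct. Then
\begin{gather*}
X_{\gamma,\delta_1}\le_cX_{\gamma,\delta_2}\qquad\Longleftrightarrow\qquad\delta_1>\delta_2\quad\text{and}\quad-1\le\gamma\le\tfrac12.
\end{gather*}
For $0<\gamma\le1/2$ the ordering also holds with $\delta_2=0$.
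\end{proposition}

\begin{proof}
\emph{Sufficiency.} For $0<\gamma\le1/2$ the stable density is HCM by Example \ref{ExaGGC}. Since $\delta=\lambda\theta^\gamma$ increases with $\theta$, Proposition \ref{ProHCM} gives the result, including the case $\delta_2=0$.

For $-1\le\gamma<0$, take $\lambda=1$ and $\theta_i=\delta_i^{1/\gamma}$, so that $\theta_1<\theta_2$. By Proposition \ref{ProCP} and \eqref{flow}, $Q_1\circ F_2$ is an increasing concave bijection from $]0,\infty[$ onto $]x_0,\infty[$, where $x_0=Q_1(e^{-\delta_2})>0$. Let $T$ be its inverse, extended by zero on $[0,x_0]$. Then $T$ is convex and $Q_2=T\circ Q_1$.

\smallskip
\emph{Necessity.} Suppose that $Q_2=T\circ Q_1$ with $T$ convex and $T(0)=0$. Then $T=Q_2\circ F_1$ on $]0,\infty[$. For $\gamma>0$, Proposition \ref{ProStar} gives $\delta_1>\delta_2$. For $\gamma<0$ the same inequality holds, because $T(0)=0$ forces the atoms to satisfy $e^{-\delta_1}\le e^{-\delta_2}$.

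Let $\gamma>1/2$ and take $\theta=1$ for both laws. Inserting \eqref{right} in $F_2(T(x))=F_1(x)$ gives first $T(x)=x+O(1)$, and then
\begin{gather*}
T(x)=x-(\delta_1-\delta_2)-\log(\delta_1/\delta_2)-\kappa_\gamma(\delta_1-\delta_2)x^{-\gamma}+o(x^{-\gamma}).
\end{gather*}
Here $\kappa_\gamma>0$, so $T$ eventually lies strictly below its asymptote. This is impossible for a convex function.

Let $\gamma=-k<-1$. Then $T$ vanishes on $[0,x_0]$, where $x_0=Q_1(e^{-\delta_2})>0$. We have $F_1'(x_0)>0$, while $F_2(y)-e^{-\delta_2}\sim Cy^k$ as $y\downarrow0$. Hence $T(x)\sim C'(x-x_0)^{1/k}$ as $x\downarrow x_0$, with $C'>0$. The right derivative of $T$ at $x_0$ is infinite, which again contradicts convexity.
\end{proof}

\begin{remark}
Averaging $n$ independent copies of $X_{\gamma,\delta}$ replaces $\delta$ by $n\delta$. Combine Proposition \ref{ProMain} with van Zwet's result for the gamma family, and fix any $n\ge2$. For a Tweedie law with finite mean and variance power greater than one, the sample mean is less skewed than a single observation, in the sense of $\le_c$, exactly when the power lies in $[3/2,3]$.
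\end{remark}

\begin{remark}
The case $\gamma>1/2$ shows that HCM cannot be weakened to GGC in Proposition \ref{ProHCM}. For $\gamma<0$, tempering decreases $\delta$. So for $-1\le\gamma<0$ it makes the law \emph{more} skewed, and GGC cannot be weakened to infinitely divisible in Proposition \ref{ProGGC}.
\end{remark}

\section{Finite-sample inference}\label{SecInf}

We return to the statistic \eqref{est}. The rate $A$ exists and is unique when the proportion of zeros in the sample is less than $1/e$. Otherwise we set $\widehat\gamma=0$. Fix $n$, and let $D_{\gamma,\delta}$ be the distribution function of $\widehat\gamma$ for $n$ independent copies of $X_{\gamma,\delta}$. It does not depend on the scale.

The next proof adapts the majorization argument of \cite{MOP}. Stochastic monotonicity has been used in the same way to obtain confidence intervals from the Greenwood statistic \citep{AKP,SKO}.

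\begin{proposition}\label{ProInf}
If $X\le_*Y$, then for every $n$ the statistic $\widehat\gamma$ is stochastically larger when sampling from $X$ than when sampling from $Y$. In particular:
\begin{itemize}
\item[(i)] for $-1\le\gamma<1$, $\gamma\ne0$, and each $t$, $D_{\gamma,\delta}(t)$ is non-increasing in $\delta$;
\item[(ii)] $D_{\gamma,\delta}\le D_{\gamma_0,0}$ whenever $0<\gamma_0\le\gamma<1$ and $\delta\ge0$.
\end{itemize}
\end{proposition}

\begin{proof}
It suffices to compare samples $x_1\le\cdots\le x_n$ and $y_i=T(x_i)$, with $T$ star-shaped. The second sample has at least as many zeros as the first. If its censoring rate does not exist, there is nothing to prove. Otherwise both rates $A_x$ and $A_y$ exist, and we put $u_i=e^{-A_xx_i}$ and $v_i=e^{-A_yy_i}$.

Both sequences are non-increasing and have sum $n/e$. Since $T(x)/x$ is non-decreasing, $v_i-u_i$ changes sign at most once, from $+$ to $-$. Hence $v$ majorizes $u$. By concavity of $-u\log u$,
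\begin{gather*}
\widehat\gamma(y)=-\frac en\sum_{i=1}^nv_i\log v_i\le-\frac en\sum_{i=1}^nu_i\log u_i=\widehat\gamma(x).
\end{gather*}
Statements (i) and (ii) follow from Propositions \ref{ProStar} and \ref{ProMain}.
\end{proof}

Fix $\alpha\in\,]0,1[$. If $\gamma\in[-1,1[$ is known, then by (i) the set
\begin{gather*}
\big\{\delta:\ D_{\gamma,\delta}(\widehat\gamma)>\alpha/2,\ \ D_{\gamma,\delta}(\widehat\gamma-)<1-\alpha/2\big\}
\end{gather*}
is an interval, possibly empty. Its coverage is at least $1-\alpha$ for every $n$ and every $\delta$, including the stable boundary $\delta=0$ when $\gamma>0$. The associated one-sided tests have monotone power.

Suppose instead that $\gamma\in\,]0,1[$, $\lambda$ and $\theta$ are all unknown. By (ii), a test of $\gamma\ge\gamma_0$ that rejects for small $\widehat\gamma$ attains its size at the stable law of index $\gamma_0$. Likewise, with $\sup\emptyset=0$, put
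\begin{gather*}
\overline\gamma=\sup\{\gamma_0\in\,]0,1[\,:\ D_{\gamma_0,0}(\widehat\gamma)>\alpha\}.
\end{gather*}
The event $\overline\gamma<\gamma$ implies $D_{\gamma,\delta}(\widehat\gamma)\le D_{\gamma,0}(\widehat\gamma)\le\alpha$, so it has probability at most $\alpha$. Thus $\overline\gamma$ is an upper confidence bound for $\gamma$ whatever the tempering, and it is calibrated by simulating stable samples only.

\section{Discussion and concluding remarks}\label{SecDisc}

Exponential censoring decreases every GGC in the star order, and every HCM law in the convex transform order. In the Tweedie model, $\lambda\theta^\gamma$ is a skewness parameter in van Zwet's sense exactly when $-1\le\gamma\le1/2$. The upper threshold comes from the sign of the second term in the tail expansion. The lower one comes from the behaviour of the density next to the atom.

Two questions about a fixed index are not settled here. First, we have not determined for which $\gamma<-1$ the family is star ordered. It is not when $\gamma$ is sufficiently negative. Indeed, ${\rm TW}(-k,\delta,1)/k$ tends to the Poisson$(\delta)$ law as $k\to\infty$. For $\delta_1=2$ and $\delta_2=1$, the ratio $Q_2(p)/Q_1(p)$ therefore tends to $1$ at $p=0.4$ and to $1/2$ at $p=0.5$. Second, for $\gamma>1/2$, Proposition \ref{ProMain} does not decide whether a tempered law precedes the stable law itself in the convex transform order. Finally, the procedures of Section \ref{SecInf} are valid for every $n$, but we make no claim about their efficiency.

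\end{document}
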